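\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ret}{\mathsf{R}}
\newcommand{\Pas}{\mathsf{Q}}
\DeclareMathOperator{\sat}{sat}

\title{Optimal Generalization Bounds for Trajectories of\\ Lipschitz Neural Ordinary Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verma and Kumar bound the complexity of the solutions of a neural ordinary differential equation by treating them as functions of bounded variation in time. We determine how far such a bound can be improved. Consider trajectories that stay in the unit ball of $\R^d$ up to time $T$, under dynamics that are $1$-Lipschitz in the state and $\nu$-Lipschitz in time, $0\le\nu\le1$. For $n$ observations at random times, the worst-case generalization error and the minimax excess risk both equal $\min\{1,\sqrt{\kappa/n}\}$ up to absolute constants. Here $\kappa=1+T\sqrt\nu$ for $d=1$, $\kappa=dT$ for $d\ge3$, and
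\[
\kappa=\frac{T\log\log T}{\log T}+\frac{T}{\sqrt{\log(e/\nu)}}\qquad\text{for } d=2 .
\]
If a time-independent field is fixed and only the initial state is learned, the planar value is $\sqrt{T\log T}$. All lower bounds are attained by ReLU networks with two hidden layers. As a by-product, a compactly supported Lipschitz flow in the plane has at most $\exp(O(\sqrt{T\log T}))$ distinguishable orbits up to time $T$, and a single flow attains this order. This is a sharp form, for such flows, of the theorem that their topological entropy is zero.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A neural ordinary differential equation (neural ODE, \cite{Chen}) describes a hidden state by
\begin{equation}\label{eq:node}
\frac{dz(t)}{dt}=f(z(t),t,\theta(t)),\qquad z(0)=x\in\R^d,\qquad 0\le t\le L,
\end{equation}
where $f$ is a neural network with weights $\theta(t)$. Verma and Kumar \cite{VK} study \eqref{eq:node} for general nonlinear $f$ that is Lipschitz in the state, with weights that are either constant or Lipschitz in time. They observe that the curves $t\mapsto z(t)$ have bounded variation, cover this class of curves, and arrive at a complexity term of order $Vd^{3/4}\sqrt{L/n}$, where $V$ bounds the solutions and $n$ is the sample size. The Lipschitz constant of the weights, whose effect they emphasize, enters only through $V$.

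Bounded variation uses very little of the differential equation. A solution of a time-independent equation is monotone on the line and cannot cross itself in the plane, while in space it can be chaotic. It is therefore natural to ask how large the class of solutions really is, and how its size changes when the weights begin to move.

\textbf{Contribution.} We answer both questions up to absolute constants. The learning problem is the one that covering numbers of curves govern, namely fitting a trajectory to observations made at random times. After normalization the parameters are the horizon $T$, the dimension $d$ and the Lipschitz constant $\nu$ in time. The optimal error is $\min\{1,\sqrt{\kappa/n}\}$, with $\kappa$ as follows.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|c|c|c}
what is learned & $d=1$ & $d=2$ & $d\ge3$\\ \hline
initial state only & $1$ & $\sqrt{T\log T}$ & $dT$\\
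also a time-independent field & $1$ & $\dfrac{T\log\log T}{\log T}$ & $dT$\\
also a time-dependent field & $1+T\sqrt\nu$ & $\dfrac{T\log\log T}{\log T}+\dfrac{T}{\sqrt{\log(e/\nu)}}$ & $dT$
\end{tabular}
\end{center}
The outer columns are assembled from classical ingredients. The main contribution is the planar column, where both the upper and the lower bounds are, to our knowledge, new. It shows that the absence of chaos in the plane does reduce the sample complexity, but only by a factor $\log T/\log\log T$ once the field is trained.

\textbf{Organization.} Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} lists the known results we use. Section \ref{sec:problem} sets up the problem. Section \ref{sec:main} states the results and compares them with other bounds, and Section \ref{sec:concl} concludes. Complete proofs are in the appendix.

\section{RELATED WORKS}\label{sec:related}

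\textbf{Generalization bounds for neural ODEs.} Marion \cite{Marion}, Bleistein and Guilloux \cite{BG}, Hanson and Raginsky \cite{HR}, and Huang, Sun and Wu \cite{HSW} give upper bounds for maps from an input to the final state. The covering and Rademacher lemmas of \cite{VK} concern a different object, the solutions as functions of time, and that is the object studied here.

\textbf{Covering numbers of solution classes.} The closest statistical work is that of Zhu and Mirzaei \cite{ZM}, who cover the solutions of scalar equations of any order on a fixed interval. They use either the smoothness of the solutions, as in Kolmogorov and Tikhomirov \cite{KT}, or Gronwall's inequality together with a cover of the right-hand sides. Their concern is the dependence on accuracy and smoothness. Neither method gives a bound sublinear in the horizon. Pan and B\"olcskei \cite{PB} study the different problem of identifying a vector field from its solutions.

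\textbf{Orbit growth in the plane.} Young \cite{Young} proved that continuous flows on compact surfaces have zero topological entropy, so a fixed flow has $e^{o(T)}$ distinguishable orbits. Finer rates are known for particular smooth flows \cite{Kan}; see the survey \cite{KKW}. Hauseux and Le Roux \cite{HL} realize a range of polynomial growth rates for planar homeomorphisms by prescribing transit times as functions of a transverse coordinate. Our lower bounds use the same device, under a Lipschitz constraint that dictates how long each transit must take. Our upper bounds use the monotonicity lemma of Poincar\'e--Bendixson theory, rotated vector fields in the sense of Duff \cite{Duff}, and the copy-from-the-past parsing of Ziv and Lempel \cite{ZL}.

\section{PRELIMINARIES}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball and $\sigma(x)=x_+$ is the ReLU. We write $N(\eps,\mathcal F,L_2(Q))$ for the covering number of $\mathcal F$ at radius $\eps$ in $L_2(Q)$, and $N(\eps,\mathcal F)$ for the covering number in the supremum norm. The second dominates the first for every probability measure $Q$.

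\begin{Definition}
A $C^1$ curve $z$ is a \emph{$\xi$-orbit} of a vector field $v$ if $|\dot z-v(z)|\le\xi$ at all times.
\end{Definition}

\begin{Lemma}[Gronwall]\label{lem:gronwall}
If $v$ is $\Lambda$-Lipschitz with $\Lambda\ge1$ and $z_i$ is a $\xi_i$-orbit of $v$ for $i=1,2$, then
$|z_1(t)-z_2(t)|\le(|z_1(0)-z_2(0)|+\xi_1+\xi_2)\,e^{\Lambda|t|}$.
\end{Lemma}

\begin{Lemma}\label{lem:classical}
(a) {\rm\cite[Theorem 2.7.5]{VW}} The monotone functions $\R\to[0,1]$ have log covering number at most $C/\eps$ in $L_2(Q)$, for every probability measure $Q$.

(b) {\rm\cite{BS}} The absolutely continuous $u:[0,1]\to\R^2$ with $u(0)=0$ and $\int|\dot u|^2\le1$ have log covering number at most $C/\eps$ in the supremum norm.
\end{Lemma}

\begin{Lemma}[Dudley's integral and the Rademacher bound, \cite{VW,MRT}]\label{lem:dudley}
Let $\mathcal F$ be a class of $[0,1]$-valued functions with $\log N(\eps,\mathcal F,L_2(Q))\le\kappa/\eps$ for all $Q$ and $0<\eps\le1$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Then the Rademacher complexity of $\mathcal F$ and $\E\sup_{g\in\mathcal F}(Pg-P_ng)$ are at most $C\sqrt{\kappa/n}$. With probability at least $1-\delta$, the supremum exceeds its mean by at most $\sqrt{\log(1/\delta)/(2n)}$.
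\end{Lemma}

\begin{Lemma}[\cite{Smale}]\label{lem:horse}
There are a smooth compactly supported field $F$ on $\R^3$ and disjoint compact sets $H_0,H_1$ such that, for every binary sequence $(w_i)_{i\ge0}$, some orbit of $F$ satisfies $z(i)\in H_{w_i}$ for all $i$.
\end{Lemma}

This is the suspension of Smale's horseshoe with return time one. The horseshoe map is isotopic to the identity, so the suspension lives in a solid torus in $\R^3$.

\begin{Lemma}\label{lem:relu}
(a) {\rm\cite{Breiman,KB}} On a fixed ball, a smooth compactly supported function is a uniform limit of finite sums $\sum_j c_j\sigma(a_j\cdot x+b_j)$ with $|a_j|,|b_j|\le1$ and $\sum_j|c_j|$ bounded.

(b) {\rm\cite{ABMM}} Every continuous piecewise linear function on $\R^2$ with finitely many pieces is a ReLU network with two hidden layers.
\end{Lemma}

\section{THE LEARNING PROBLEM}\label{sec:problem}

We absorb the weights into the field and write $f(z,t)$. A predictor is a solution $z$ of \eqref{eq:node}. The data are independent pairs $(t_i,y_i)$, $i\le n$, of a time and a label, drawn from an unknown distribution $P$. The empirical and expected risks are
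\[
R^n(z)=\frac1n\sum_{i=1}^n\ell(y_i,z(t_i)),\qquad R(z)=\E_{(t,y)\sim P}\,\ell(y,z(t)).
\]

\textbf{Assumption 1.} The solution satisfies $|z(t)|\le V$ on $[0,L]$.

\textbf{Assumption 2.} For $|x|,|x'|\le V$ we have $|f(x,t)-f(x',t')|\le L_f|x-x'|+L_t|t-t'|$.

\textbf{Assumption 3.} The loss takes values in $[0,\mu V]$ and is $\mu$-Lipschitz in its second argument.

\smallskip
For a network with bounded weights, $L_t$ can be taken proportional to the Lipschitz constant of the weights and biases. Rescaling space by $V$ and time by $1/L_f$ leaves two parameters,
\[
T=L_fL,\qquad \nu=\frac{L_t}{VL_f^2}.
\]
From now on $V=L_f=\mu=1$; in the original units all errors are multiplied by $\mu V$. We assume $T\ge16$ and $0\le\nu\le1$. Composing with the projection onto $B$, we may suppose that Assumption 2 holds on all of $\R^d$.

Let $\Z_d(T,\nu)$ be the set of all solutions $z:[0,T]\to B$ of all such equations. The time-independent case is $\nu=0$. For a fixed $1$-Lipschitz time-independent field $v$, let $\Z(v,T)$ be the set of its solutions $[0,T]\to B$. For a class $\Z$ define the worst-case generalization error and the minimax excess risk by
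\[
\mathcal G_n(\Z)=\sup_{\ell,P}\ \E\sup_{z\in\Z}\big(R(z)-R^n(z)\big),\qquad
\mathcal E_n(\Z)=\sup_\ell\ \inf_{\hat z}\ \sup_P\ \Big(\E R(\hat z)-\inf_{\Z}R\Big).
\]
The infimum is over all estimators, whether or not they take values in $\Z$. An empirical risk minimizer satisfies $\E R^n(\hat z)\le\inf_\Z R$. Hence its worst-case expected gap $\E[R(\hat z)-R^n(\hat z)]$ lies between $\mathcal E_n$ and $\mathcal G_n$.

\begin{Remark}
The main theorem of \cite{VK} is phrased for the map $x\mapsto z(L)$, although the lemmas behind it cover functions of time. Variation in time alone cannot control that map. For example, $\dot z=(0,\dots,0,g(z_1,\dots,z_{d-1}))$ has straight lines as solutions and computes an arbitrary Lipschitz function $g$. Our results concern functions of time only.
\end{Remark}

\section{MAIN RESULTS}\label{sec:main}

Put
\[
\kappa_1=1+T\sqrt\nu,\qquad
\kappa_2=\frac{T\log\log T}{\log T}+\frac{T}{\sqrt{\log(e/\nu)}},\qquad
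\kappa_d=dT\quad(d\ge3),
\]
where the last term of $\kappa_2$ is zero when $\nu=0$. For a fixed field, put
\[
\kappa_1^\circ=1,\qquad\kappa_2^\circ=\sqrt{T\log T},\qquad\kappa_d^\circ=dT\quad(d\ge3).
\]
We begin with three covering lemmas, each valid for $0<\eps\le1$.

\begin{Lemma}\label{lem:basic}
In every dimension, $\log N(\eps,\Z_d(T,\nu))\le CdT/\sqrt\eps$. In dimension one, for every probability measure $Q$, $\log N(\eps,\Z_1(T,\nu),L_2(Q))\le C\kappa_1/\eps$.
\end{Lemma}

\begin{Lemma}\label{lem:planar}
$\log N(\eps,\Z_2(T,\nu))\le C\kappa_2/\eps$.
\end{Lemma}

\begin{Lemma}\label{lem:frozen}
For every $1$-Lipschitz field $v$ on $\R^2$,
\[
\log N(\eps,\Z(v,T))\le C\sqrt{T\log(T/\eps)}+C\log(T/\eps).
\]
\end{Lemma}

For the lower bounds, a \emph{test} is a pair $(t,\varphi)$ of a time and a $C$-Lipschitz function $\varphi:\R^d\to[0,1]$. A class $\Z$ \emph{shatters} the tests $(t_i,\varphi_i)_{i\le m}$ if for every $w\in\{0,1\}^m$ some $z\in\Z$ has $\varphi_i(z(t_i))=w_i$ for all $i$. Let $\mathcal N$ be the set of time-independent fields
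\[
x\mapsto A_3\,\sigma\big(A_2\,\sigma(A_1x+b_1)+b_2\big)+b_3,\qquad \|A_i\|_{\rm op}\le1,\quad|b_i|\le1,
\]
of any width. These fields are $1$-Lipschitz.

\begin{Lemma}\label{lem:shatter}
(a) The class $\Z_d(T,\nu)$ shatters at least $c\kappa_d$ tests. If $\nu=0$ or $d\ge3$, fields in $\mathcal N$ suffice. In the remaining cases it suffices to use $1$-Lipschitz ReLU networks with two hidden layers in which only the output bias depends on time.

(b) For every $d$ and $T$ there is $v\in\mathcal N$ such that $\Z(v,T)$ shatters at least $c\kappa_d^\circ$ tests.
\end{Lemma}

\begin{Remark}
The networks analysed in \cite{VK} end with an activation. If $\tilde\sigma$ is the leaky ReLU of slope $1/2$, then $\sigma(x)$ and $\tilde\sigma^{-1}(x)$ are linear combinations of $\tilde\sigma(x)$ and $\tilde\sigma(-x)$. So every field in $\mathcal N$ also has that form, with four layers and norms at most $C$.
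\end{Remark}

\begin{Theorem}[Optimal generalization bound for trajectories]\label{thm:main}
For all $d,n\ge1$, $T\ge16$ and $0\le\nu\le1$,
\[
c\min\Big\{1,\sqrt{\frac{\kappa_d}{n}}\Big\}\le\mathcal E_n(\Z_d(T,\nu))\le\mathcal G_n(\Z_d(T,\nu))\le C\min\Big\{1,\sqrt{\frac{\kappa_d}{n}}\Big\}.
\]
For every loss and distribution, with probability at least $1-\delta$, all $z\in\Z_d(T,\nu)$ satisfy
\[
R(z)\le R^n(z)+C\sqrt{\frac{\kappa_d}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
With $\kappa_d^\circ$ in place of $\kappa_d$, the upper bounds hold for $\Z(v,T)$ for every $1$-Lipschitz $v$, and the lower bound holds for some $v\in\mathcal N$. The lower bound for $\Z_d(T,\nu)$ persists when the fields are restricted to the networks in Lemma \ref{lem:shatter}(a).
\end{Theorem}

\begin{Corollary}\label{cor:flow}
Let $v$ be a Lipschitz field on $\R^2$ supported in a closed disc. Let $\mathrm{sep}_v(T,\eps)$ be the largest number of orbits in the disc of which any two are more than $\eps$ apart at some time in $[0,T]$. For each $\eps>0$,
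\[
\log \mathrm{sep}_v(T,\eps)=O\big(\sqrt{T\log T}\big)\qquad(T\to\infty).
\]
There is one such field with $\log \mathrm{sep}_v(T,1/2)\ge c\sqrt{T\log T}$ for all large $T$.
\end{Corollary}

\textbf{Outline of the proof.} We describe the planar case. When a trajectory comes back near an earlier position and misses it by a definite amount, it creates a closed barrier that it can cross only once. This survives a small time dependence, so almost all short returns are nearly exact. After such a return the trajectory repeats itself for a time of order $\log T$, and naming the lag costs order $\log\log T$ bits. This gives the first term of $\kappa_2$. While the trajectory is not returning, it sweeps out fresh area at a rate comparable to its squared speed. That part of a window of length $\tau$ therefore has bounded energy and costs order $\sqrt\tau$ bits. The barrier argument permits $\tau$ up to order $\log(1/\nu)$, which gives the second term.

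For the lower bounds we use a closed track with a gate whose delay depends on the lane. Telling $M$ lanes apart takes time of order $\log M$, and the delay selects which part of a fixed pattern is seen at the test times. A spiral with one lane per lap gives the first term of $\kappa_2$. A spiral with separate lanes for every binary word gives $\kappa_2^\circ$. A track with many gates, on which an exponentially small bias selects the lane, gives the second term of $\kappa_2$.

\subsection{Comparison with other bounds}

The leading complexity term in \cite{VK} is $192\mu\sqrt{bLVd^{3/2}\log2/n}$, where $b\le V$ is the largest $L_2$ norm of a solution. For the classes considered here $b=V$, and the term has order $\mu Vd^{3/4}\sqrt{L/n}$. Take $L_f=1$, so that $T=L$.

\begin{Remark}
The powers of $n$, $\mu$ and $V$ cannot be improved. The factor $d^{3/4}$ can be lowered to $d^{1/2}$ and no further. The factor $\sqrt L$ is optimal for $d\ge3$, even for a fixed time-independent network. For time-independent planar dynamics it can be lowered to $\sqrt{L\log\log L/\log L}$ and no further.
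\end{Remark}

\begin{Remark}
Over long horizons, the Lipschitz constant in time enters the error through the factor $\nu^{1/4}$ for $d=1$ and $(\log(e/\nu))^{-1/4}$ for $d=2$. For $d\ge3$ it has no effect on the order in the range $\nu\le1$. In the plane, time dependence is free precisely when $\log(e/\nu)$ is at least of order $(\log T/\log\log T)^2$.
\end{Remark}

\begin{Remark}
At a fixed radius in the plane, covering by smoothness \cite{KT,ZM} gives a log covering number $O(T)$. Covering by Gronwall's inequality as in \cite{ZM} gives $O(T)$ for a fixed field and $e^{O(T)}$ for all Lipschitz fields. Young's theorem \cite{Young} gives $o(T)$ for each fixed flow, with no rate. Lemmas \ref{lem:planar}--\ref{lem:shatter} replace these by exact orders at every sufficiently small fixed radius.
\end{Remark}

\section{CONCLUSION}\label{sec:concl}

We have determined, up to absolute constants, the generalization error for bounded trajectories of Lipschitz neural ODEs as a function of sample size, horizon, dimension and time variation. Two questions remain. Our networks have widths that grow with $T$, and we do not know the planar order at fixed width. Our planar fields also have no uniform bound on second derivatives, so smooth activations with bounded weights may allow a larger saving.

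\section*{Appendix}
\textbf{Organization of the Appendix:} Sections \ref{app:basic}--\ref{app:frozen} prove the covering lemmas. Section \ref{app:shatter} contains the constructions. Sections \ref{app:main} and \ref{app:cor} deduce the theorem and the corollary.

\appendix
\section{Proofs}

Let $z\in\Z_d(T,\nu)$ solve the equation with field $f$. Take $x\in B$ and a unit interval $I\subset[0,T]$ containing $t$. Then $|f(x,t)-\int_I\dot z|\le3$ and $|\int_I\dot z|\le2$. Hence
\begin{equation}\label{eq:speed}
|f|\le5\ \text{ on }B\times[0,T],\qquad|\dot z|\le5,\qquad\dot z\text{ is $6$-Lipschitz}.
\end{equation}
In each covering lemma it suffices to find a cover of radius $C\eps$.

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

Consider the restrictions of the solutions to an interval of length $S\ge1$. Divide it into equal steps of length between $\sqrt\eps/2$ and $\sqrt\eps$. Fix a maximal $\eps$-separated subset of $B$, and let $x_i$ be a point of it within $\eps$ of the value of $z$ at the $i$th node. There are at most $(3/\eps)^{2d}$ choices of $(x_0,x_1)$. By \eqref{eq:speed}, $|x_{i+1}-2x_i+x_{i-1}|\le10\eps$, so by volume each later point has at most $21^d$ choices. The linear interpolant of the $x_i$ is within $2\eps$ of $z$. Thus the restrictions have log covering number at most
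\begin{equation}\label{eq:trivial}
CdS/\sqrt\eps .
\end{equation}

Now let $d=1$. Split $[0,T]$ into at most $\kappa_1$ intervals of length at most $\nu^{-1/2}$. On each of them $z$ is a $\sqrt\nu$-orbit of $v=f(\cdot,t_0)$, where $t_0$ is the left endpoint. A level $y$ with $|v(y)|>\sqrt\nu$ can be crossed in only one direction, so it is attained at most once. These levels contribute at most $2$ to the variation of $z$. At all other times $|\dot z|\le2\sqrt\nu$, which contributes at most $2$ more. So $z$ has total variation at most $4\kappa_1$, and it is a difference of two monotone functions bounded by $5\kappa_1$. Apply Lemma \ref{lem:classical}(a). \qed

\subsection{Transversals}

Let $v$ be a $2$-Lipschitz planar field. A \emph{transversal} is an open segment on whose closure $v\ne0$ and the normal component of $v$ has modulus at least $|v|/3$. We orient it so that $v$ points to its left. For a transversal $\Sigma$, let $\Ret_\Sigma$ be the partially defined first-return map. For disjoint transversals $\Sigma,\Sigma'$ and $p\in\Sigma$, let $\Pas(p)$ be the next point at which the orbit of $p$ meets $\Sigma\cup\Sigma'$, defined only when that point lies in $\Sigma'$. The following facts belong to classical Poincar\'e--Bendixson theory; we include proofs.

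\begin{Lemma}\label{lem:trans}
(a) Successive meetings of an orbit with $\Sigma$ are at least $1/6$ apart in time.

(b) $\Ret_\Sigma$ is increasing on its domain. In particular the successive meeting points of an orbit with $\Sigma$ are strictly monotone or all equal.

(c) The domain of $\Pas$ can be coloured with two colours so that $\Pas$ is increasing on each colour class.
\end{Lemma}

\begin{proof}
(a) Along an orbit $|\ddot z|\le2|\dot z|$ almost everywhere, so the direction of $\dot z$ turns at rate at most $2$. It starts at an angle greater than $1/3$ from $\Sigma$ and must become parallel to $\Sigma$ before the orbit returns.

(b) Let $p\ne q$ be in the domain. By uniqueness of solutions, their open return arcs are disjoint and $\Ret_\Sigma(p)\ne\Ret_\Sigma(q)$. Close the arc of $p$ with a piece of $\Sigma$ to form a closed curve $\Gamma$. For $y\in\Sigma$ let $n^+(y)$ and $n^-(y)$ be the winding numbers of $\Gamma$ about points just to the left and just to the right of $\Sigma$ at $y$. The first changes only where the arc leaves $\Sigma$, the second only where it arrives, and they agree beyond both points. Hence
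\[
n^+(y)=n_0+\mathbf 1[y<p],\qquad n^-(y)=n_0+\mathbf 1[y<\Ret_\Sigma(p)].
\]
The open arc of $q$ avoids $\Gamma$, so $n^+(q)=n^-(\Ret_\Sigma(q))$. This is the claim.

(c) Suppose $p_1<p_2<p_3$ and $\Pas(p_1)>\Pas(p_2)>\Pas(p_3)$. Follow $\Sigma$ from $p_1$ to $p_3$, then the arc of $p_3$, then $\Sigma'$ to $\Pas(p_1)$, then the arc of $p_1$ backwards. This Jordan curve traverses both segments in their positive directions. The open arc of $p_2$ starts on its left and ends on its right without meeting it, which is impossible. So the injective map $\Pas$ has no decreasing triple. Colour $p$ red if some $p'<p$ has $\Pas(p')>\Pas(p)$, and blue otherwise. There is no decreasing blue pair by definition, and a decreasing red pair would extend to a decreasing triple.
\end{proof}

\subsection{Proof of Lemma \ref{lem:planar}}\label{app:planar}

In Steps 1 and 2, $v$ is a $1$-Lipschitz planar field with $|v|\le5$ on $B$, and $z:[0,S]\to B$ is a $\xi$-orbit of $v$ with $|\dot z|\le5$. The integers $\tau,\rho$ and the number $\eta=e^{-2\rho}$ satisfy
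\begin{equation}\label{eq:params}
\tau\ge\tau_0,\qquad\xi\le e^{-8\tau},\qquad e^{-\tau}\le\eta,\qquad e^\rho\ge\tau^2,
\end{equation}
where $\tau_0$ is a large absolute constant. In particular $1\le\rho\le\tau$ and $\eta\le\tau^{-1/2}$.

Write $a_i=|v(z(i))|$. A \emph{return} is a pair of integers $1\le i<j\le S-1$ with
\[
j-i\le\tau,\qquad a_i\ge\tau^{-1/2},\qquad|z(j)-z(i)|\le a_i/50 .
\]
It is \emph{tight} if $|z(j)-z(t)|\le\eta$ for some $t$ with $|t-i|\le1/2$, and \emph{loose} otherwise.

\medskip\noindent\textbf{Step 1: at most $C\tau/\eta^2$ integers $i$ begin a loose return.}
Partition $B$ into $C/\eta^2$ cells of diameter at most $\eta/100$. Let $I\neq\emptyset$ be the set of such $i$ for which $z(i)$ lies in one given cell. We show that $|I|\le12(\tau+1)$.

Let $x$ be one of the points $z(i)$, $i\in I$, and put $a=|v(x)|\ge\tau^{-1/2}\ge\eta$. Let $\Pi$ be the line through $x$ perpendicular to $v(x)$, and let $\Sigma$ be its part at distance less than $a/4$ from $x$. Consider also the rotated field
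\[
\tilde v=v+\alpha v^\perp,\qquad|\alpha|=e^{-4\tau},
\]
where $v^\perp$ is $v$ turned counterclockwise by a right angle. It is $2$-Lipschitz. Within distance $a/4$ of $x$, both $\dot z$ and $\tilde v$ differ from $v(x)$ by at most $a/2$. So $\Sigma$ is a transversal for $\tilde v$, and the following holds when $\zeta$ is either $z$ or an orbit of $\tilde v$.
\begin{quote}
$(*)$ If $\zeta(t)$ is at distance $\Delta$ from $\Pi$ and $|\zeta(t)-x|+3\Delta<a/4$, then $\zeta$ meets $\Sigma$ at a time within $2\Delta/a\le1/8$ of $t$, at a point within $3\Delta$ of $\zeta(t)$.
\end{quote}

For $i\in I$ choose a loose return $(i,j)$. Then $|z(i)-x|\le\eta/100$ and $|z(j)-x|\le a/20$. By $(*)$, $z$ meets $\Sigma$ at times $t_i,t_i'$ within $1/8$ of $i,j$, at points $y_i,y_i'$ with
\[
|y_i-x|\le\eta/25,\qquad|y_i'-x|\le a/5 .
\]
We have $|y_i'-y_i|>\eta/2$. Otherwise Lemma \ref{lem:gronwall} would give $|z(j)-z(t_i+j-t_i')|\le(\eta/2+2\xi)e^{1/8}\le\eta$, and the return would be tight. Choose a direction along $\Sigma$ such that $y_i'>y_i$ for all $i$ in a set $I'\subset I$ with $|I'|\ge|I|/2$. Fix the $i\in I'$ with the smallest $y_i$.

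Let $\zeta$ be the orbit of $\tilde v$ starting at $y_i$. The curve $z$ is a $6|\alpha|$-orbit of $\tilde v$, and $3/4\le t_i'-t_i\le\tau+1/4$. Hence, for either sign of $\alpha$,
\[
|\zeta(t_i'-t_i)-y_i'|\le6e^{-4\tau}e^{2\tau+1}\le\eta/100 .
\]
By $(*)$, $\zeta$ meets $\Sigma$ at a time in $(0,\tau+1]$ at a point beyond $y_i+\eta/4$. By Lemma \ref{lem:trans}, its meetings up to that time are $y_i=p_0<p_1<\dots<p_r$ with $r\le6(\tau+1)$. Every $y_{i'}$ with $i'\in I'$ lies in $[y_i,y_i+2\eta/25]\subset[p_0,p_r]$.

Let $\Gamma_k$ be the Jordan curve that follows $\zeta$ from $p_k$ to $p_{k+1}$ and goes back along $\Sigma$. On the straight parts of all these curves, $v$ points to one and the same side, with normal component at least $a/2>\xi$. On the curved parts $\det(\tilde v,v)=-\alpha|v|^2$, so we can choose the sign of $\alpha$ to make $v$ point to that side there too. Since $|\tilde v(\zeta(t))|\ge e^{-2t}|\tilde v(y_i)|$, the normal component of $v$ on the curved parts is
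\[
\frac{|\alpha|\,|\tilde v|}{1+\alpha^2}\ge\frac14\,\tau^{-1/2}e^{-6\tau-2}>\xi .
\]
Thus, whenever $z$ is on $\Gamma_k$, its velocity points strictly to that side. At a corner this holds for both one-sided tangents. Every meeting in $(0,S)$ therefore takes $z$ from one fixed component of $\R^2\setminus\Gamma_k$ to the other, so there is at most one. The times $t_{i'}$, $i'\in I'$, are distinct, and each is a meeting with some $\Gamma_k$. Hence $|I'|\le r$, as required.

\medskip\noindent\textbf{Step 2: coding a good window.}
A \emph{window} is an interval $[k\tau,(k+1)\tau]\subset[0,S]$ with $k$ an integer. It is \emph{good} if none of its interior integers begins a loose return. We claim that for $1/\tau\le\eps\le1$ the restrictions to good windows, over all $v$ and $z$, have log covering number at radius $38\eps$ at most
\begin{equation}\label{eq:window}
C\Big(\frac{\sqrt\tau}{\eps}+\frac{\tau\log\tau}{\rho}\Big).
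\end{equation}

Translate the window to $[0,\tau]$. Call $j\in\{0,\dots,\tau-1\}$ \emph{old} if $(i,j)$ is a return for some $1\le i<j$, and \emph{new} otherwise. Suppose $1\le i<j$ are new and $a_i,a_j\ge\tau^{-1/2}$. Then $D=|z(i)-z(j)|$ satisfies $a_i<50D$ and $a_j\le a_i+D<51D$. So the discs of radius $a_j/102$ about these points $z(j)$ are pairwise disjoint. They lie in $2B$. The remaining new integers contribute at most $26$ to $\sum a_j^2$, and comparing areas gives
\[
\sum_{j\text{ new}}a_j^2\le C .
\]
Lemma \ref{lem:gronwall}, applied to $z$ and the constant curve $z(j)$, shows that $|\dot z|\le4(a_j+\xi)$ on $[j,j+1]$.

If $j$ is old, its return is tight. So there is a lag $\lambda\in[1/2,j]$ with $|z(j)-z(j-\lambda)|\le\eta$, and by Lemma \ref{lem:gronwall},
\begin{equation}\label{eq:copy}
|z(t)-z(t-\lambda)|\le(\eta+2\xi)e^\rho\le3e^{-\rho}\le3\eps/\tau\qquad\text{for }j\le t\le\min\{j+\rho,\tau\}.
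\end{equation}

Scan the window from $j=0$. If $j$ is new, advance by $1$. If $j$ is old, declare $(j,j+\rho]\cap[0,\tau]$ a \emph{copy interval} and advance by $\rho$. There are at most $2\tau/\rho$ copy intervals. Let $\Omega$ be the rest of the window and $u(t)=\int_0^t\mathbf 1_\Omega\,\dot z$. By the bounds above, $\int_0^\tau|\dot u|^2\le C$. The code of $z$ consists of:
\begin{itemize}
\item the copy intervals, and for each its lag rounded down to $\bar\lambda\in\frac12+\frac\eps\tau\mathbb Z_{\ge0}$;
\item points of a fixed $\eps$-net of $B$ that approximate $z$ at $0$ and at the right ends of the copy intervals;
\item an element within $\eps$ of $u$ from the cover in Lemma \ref{lem:classical}(b), rescaled to $[0,\tau]$.
\end{itemize}
The first two items have at most $\exp(C\tau\log\tau/\rho)$ values. The third has at most $\exp(C\sqrt\tau/\eps)$ values. The set of codes does not depend on $v$.

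Let $z,z'$ have the same code and put $D(t)=|z(t)-z'(t)|$. For $t\in\Omega$ we have $z(t)=z(t_0)+u(t)-u(t_0)$, where $t_0$ is the last right end of a copy interval before $t$, or $0$ if there is none. So $D\le6\eps$ on $\Omega$. On a copy interval, \eqref{eq:copy} and the speed bound give $D(t)\le D(t-\bar\lambda)+16\eps/\tau$. Each such step moves back by at least $1/2$ and stays in the window, so we reach $\Omega$ in at most $2\tau$ steps. Hence $D\le38\eps$, which proves \eqref{eq:window}.

\medskip\noindent\textbf{Step 3: choice of parameters.}
Let $S=\min\{T,\nu^{-1/2}\}$. If $S$ is below a large absolute constant, then $\kappa_2\ge cT$ and \eqref{eq:trivial} suffices. Otherwise cover $[0,T]$ by at most $2T/S$ subintervals of length $S$. On each of them, a solution is a $\xi$-orbit of the field frozen at the left endpoint, with $\xi=\sqrt\nu$. Put
\[
\tau=\Big\lfloor\min\Big\{\log^2S,\ \frac1{16}\log\frac1\nu\Big\}\Big\rfloor,\qquad\rho=\Big\lfloor\frac{\log S}{20}\Big\rfloor .
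\]
Then $\frac18\log S-1\le\tau\le\log^2S$ and $\eta\ge S^{-1/10}$, so \eqref{eq:params} holds. Treating the cases $S=T$ and $S=\nu^{-1/2}$ separately, we also get
\begin{equation}\label{eq:rate}
\frac1{\sqrt\tau}+\frac{\log\tau}{\rho}\le\frac{C}{\sqrt{\log(e/\nu)}}+\frac{C\log\log S}{\log S}\le\frac{C\kappa_2}{T}.
\end{equation}

If $\eps<1/\tau$, then \eqref{eq:trivial} on $[0,T]$ is at most $CT/(\eps\sqrt\tau)$ and we are done. Let $\eps\ge1/\tau$. On each subinterval, record which windows are good, using one bit per window. Cover the good windows by \eqref{eq:window}. By Step 1 there are at most $C\tau S^{1/5}$ other windows. Cover these, and the final stretch $[S-\tau,S]$, by \eqref{eq:trivial}. The total for one subinterval is at most
\[
\frac C\eps\Big(\frac S{\sqrt\tau}+\frac{S\log\tau}{\rho}+\tau^2S^{1/5}\Big).
\]
The third term is at most a constant times the first. Summing over the subintervals and using \eqref{eq:rate} finishes the proof. \qed

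\subsection{Proof of Lemma \ref{lem:frozen}}\label{app:frozen}

We bound the size of a finite family in $\Z(v,T)$ whose pairwise distances exceed $10\eps$. Put $s=\eps/T$ and $\tau=\sqrt{T\log(T/\eps)}$. Take a square grid of mesh $s/100$. The curves of the family have zero area, so we can translate the grid until none of them contains a vertex. Call an open edge \emph{active} if it meets $B$ and is a transversal. There are at most $C/s^2$ active edges, and they are pairwise disjoint.

Suppose $a=|v(z(t))|\ge s$. Within distance $s/5$ of $z(t)$, one fixed coordinate of $v$ has modulus at least $a/2$, while $|v|\le6a/5$. So the orbit reaches the next grid line perpendicular to that coordinate after travelling at most $s/40$, and the edge it meets there is a transversal. Before the speed first reaches $s$, the orbit travels at most $sT$. Therefore:
\begin{quote}
$(**)$ On an open subinterval of $[0,T]$ in which it meets no active edge, $z$ travels at most $2\eps$.
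\end{quote}

Let $t_1$ be the first time at which $z$ meets an active edge, and let $t_{k+1}$ be the first such time in $[t_k+\tau,T]$. This defines $K\le1+T/\tau$ times, edges $\Sigma_k$ and points $p_k=z(t_k)$. If $\Sigma_{k+1}=\Sigma_k$, then $p_{k+1}=\Ret_{\Sigma_k}^{\,i}(p_k)$ for some $i$. Otherwise, splitting the orbit at its first meeting with $\Sigma_{k+1}$ after $t_k$,
\[
p_{k+1}=\Ret_{\Sigma_{k+1}}^{\,j}\circ\Pas\circ\Ret_{\Sigma_k}^{\,i}(p_k).
\]
By Lemma \ref{lem:trans}(a), $0\le i,j\le6T$. The \emph{type} of $z$ records $K$, a point of a fixed $\eps$-net approximating $z(0)$, and, for each $k$, the edge $\Sigma_k$, the integer $\lfloor t_k/\eps\rfloor$, the exponents $i,j$, and the colour of the point to which $\Pas$ is applied. There are at most $(T/\eps)^{C(1+T/\tau)}$ types.

Among orbits of one type, every $p_k$ is an increasing function of $p_1$, by Lemma \ref{lem:trans}(b) and (c). Divide each edge into $\lceil e^\tau\rceil$ equal pieces, numbered in order. The vectors that list the pieces containing $p_1,\dots,p_K$ then form a chain in the coordinatewise order. So each type has at most $1+Ke^\tau$ such vectors.

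Let $z,z'$ have the same type and the same vector. Then $|p_k-p_k'|\le\eps e^{-\tau}$ and $|t_k-t_k'|\le\eps$. Fix $t$. If $t$ lies between $t_k$ and $t_k'$ for some $k$, then $|z(t)-z'(t)|\le6\eps$ by \eqref{eq:speed}. If $K=0$, or $t$ precedes $t_1$ and $t_1'$, the same bound follows from $(**)$. In the remaining case, the last recorded time before $t$ has the same index $k$ for both orbits. Put $u=\min\{t-t_k,\tau\}$ and $u'=\min\{t-t_k',\tau\}$. By $(**)$, $z(t)$ and $z'(t)$ are within $2\eps$ of $z(t_k+u)$ and $z'(t_k'+u')$ respectively. These two points are within $\eps+5\eps$ of each other, by Lemma \ref{lem:gronwall} and \eqref{eq:speed}. Thus $z$ and $z'$ are within $10\eps$ at all times, so they are the same member of the family.

The logarithm of the size of the family is therefore at most $C(1+T/\tau)\log(T/\eps)+\tau$, which is the claimed bound. \qed

\subsection{Proof of Lemma \ref{lem:shatter}}\label{app:shatter}

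\noindent\textbf{Normalization.}
Let $C_0$ be a large absolute constant and $T'=T/C_0$. It is enough to work on $[0,T']$ with fields that are $C$-Lipschitz in the state and $\nu$-Lipschitz in time, and with solutions bounded by $C$. Indeed, $z(t/C_0)/C_0$ solves the equation with field $C_0^{-2}f(C_0x,t/C_0)$ and lies in $\Z_d(T,\nu)$. If $f$ is a ReLU network with at most two hidden layers whose weights and biases have norm at most $C$, then the new field lies in $\mathcal N$ by homogeneity of $\sigma$.

A sum $\sum c_j\sigma(a_j\cdot x+b_j)$ with $|a_j|$, $|b_j|$ and $\sum|c_j|$ at most $C$ has weights and biases of norm at most $C$, after moving a factor $\sqrt{|c_j|}$ inside each unit. Finally, the zero field shatters one test, so for $d\le2$ we may assume that the target number of tests is large.

\medskip\noindent\textbf{Dimension one.}
Fix a $C^1$ piecewise quadratic function $\phi:\R\to[0,1]$ supported in $[0,1]$ with $\phi(1/2)=1$. For bits $w_j$, the curve $z(t)=\sum_jw_j\phi(c\sqrt\nu\,t-j)$ solves $\dot z=b(t)$ with a $\nu$-Lipschitz bias $b$. These curves shatter $\lfloor cT\sqrt\nu\rfloor$ tests.

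\medskip\noindent\textbf{Dimension at least three.}
By Lemmas \ref{lem:relu}(a) and \ref{lem:gronwall}, we may replace $F$ in Lemma \ref{lem:horse} by a ReLU network with norms at most $C$, and $H_0,H_1$ by fixed disjoint compact neighbourhoods, so that every itinerary is still realized up to time $T'$ by an orbit bounded by $C$.

Let $D=\lfloor d/3\rfloor$ and run $D$ copies $\dot x_i=D^{-1/2}F(\sqrt D\,x_i)$, keeping any remaining coordinates zero. This block-diagonal network has the same operator norms and bias norms as $F$, and the orbits used are bounded by $C$. By the Gilbert--Varshamov bound there are $2^k$ words $e\in\{0,1\}^D$, with $k\ge\max\{1,cd\}$, at mutual Hamming distance at least $D/4$. The corresponding sets $D^{-1/2}\prod_iH_{e_i}$ are at mutual distance at least $c$. Index them by $\{0,1\}^k$. There is a $C$-Lipschitz function $\varphi_j:\R^d\to[0,1]$ that equals the $j$th bit of the index on each set, namely a truncated multiple of the distance to the union of the sets whose $j$th bit is $0$. At each integer time the orbit can be placed in any of the sets. So this one field shatters $k(1+\lfloor T'\rfloor)\ge cdT$ tests, which proves (a) and (b) for $d\ge3$.

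\medskip\noindent\textbf{A planar track.}
Use coordinates $(q,p)$. Let $0<s\le1$, and let $\psi:\R\to[0,1]$ be a $C^1$ piecewise quadratic function supported in $[0,2]$. Put $\sat(p)=\max\{-1,\min\{1,p\}\}$ and $W(q)=(q-3)_+-(-1-q)_+$, and consider
\begin{equation}\label{eq:track}
\dot q=s\sat(p),\qquad\dot p=s\big(\psi'(q)-W(q)\big).
\end{equation}
For each \emph{lane} $\lambda\in[1,2]$ there is a closed orbit. It follows the \emph{upper branch} $p=\lambda+\psi(q)$ from $q=-1$ to $q=3$ with $\dot q=s$, turns in $\{q\ge3\}$, comes back along $p=-\lambda-\psi(q)$, and turns in $\{q\le-1\}$. Each turn consists of two parabolic arcs of duration at most $\sqrt2/s$ and a circular arc of radius at most $\sqrt3$ and duration at most $\pi/s$. So a lap takes at most $20/s$ and stays in $\mathcal D=[-3,5]\times[-3,3]$.

To place a \emph{gate} at $q_0$ with profile $g>0$ means to replace $\dot q$ by its minimum with $|q-q_0|+g(p)$. This changes nothing where $p\le0$ or $|q-q_0|\ge s$. We always have $[q_0-s,q_0+s]\subset[-1,2]$ and $\psi=0$ on this interval. The only effect of the gate on lane $\lambda$ is then a delay on the upper branch, equal to
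\[
\int_{-s}^s\Big(\frac1{\min\{s,|q|+g(\lambda)\}}-\frac1s\Big)dq\le2\log\Big(1+\frac1{g(\lambda)}\Big).
\]
The delay is continuous in $g(\lambda)$ and tends to infinity as $g(\lambda)\to0$. Hence, for every $\gamma>0$,
\begin{equation}\label{eq:gate}
\text{every delay of at least }2\log(1+1/\gamma)\text{ is produced by some }g(\lambda)\in(0,\gamma].
\end{equation}
We say that an orbit \emph{shows} the bit $w$ at time $t$ if $p(t)-w\in[1,5/4]$. All planar tests use one function $\varphi$, equal to $0$ for $p\le3/2$ and to $1$ for $p\ge7/4$.

\medskip\noindent\textbf{The time-independent construction.}
Let $k,K,U\ge1$ be integers, and suppose that
\begin{equation}\label{eq:A}
r=k2^k,\qquad s\le r^{-3},\qquad M=U(K+1),\qquad\Theta\ge\frac{21}s+2\log(1+4M^2).
\end{equation}
Define $t_{i,j}=i\Theta+(j-\frac12)/(rs)$ for $1\le i\le K$ and $1\le j\le k$. We claim that for any $U$ words in $\{0,1\}^{K\times k}$ there is one time-independent field with the following property. For each of the words $w$, some orbit stays in $\mathcal D$ on $[0,(K+1)\Theta]$ and shows $w_{i,j}$ at time $t_{i,j}$ for all $i,j$.

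Let $x_1\dots x_r$ be the concatenation of all $2^k$ binary blocks of length $k$, and put
\[
\psi(q)=\sum_{j=1}^rx_j\,\phi\big(r(q-1)-j+1\big).
\]
Let $\beta$ be the tent function on $[2,3]$ with integral one, and let $h=1/(4M)$. Place a gate at $0$ and add a drift:
\begin{equation}\label{eq:spiral}
\dot q=\min\{s\sat(p),\,|q|+g(p)\},\qquad\dot p=s\big(\psi'(q)-W(q)+\min\{h\beta(q),p_+\}\big).
\end{equation}
The drift raises the lane by exactly $h$ on each upper branch and vanishes on the rest of the lap. Count laps from $q=1$ on the upper branch. In its first $M$ laps, the orbit of $(1,1)$ passes the gate in the distinct lanes $1+h,\dots,1+Mh=5/4$. Apply \eqref{eq:gate} with $\gamma=1/(4M^2)$. By choosing the values of $g$ in $(0,\gamma]$ on these lanes, we can give each lap any duration of at least $\Theta-1/s$. Extend $g$ linearly between the lanes and by constants outside them.

Assign $K+1$ consecutive laps to each word $w$, and start the orbit for $w$ at the beginning of these laps. Let $e_i\in\{0,\dots,2^k-1\}$ be the position of the block $(w_{i,j})_{j\le k}$ in the concatenation. Let the $i$th lap end at time $i\Theta-e_ik/(rs)$ for $i\le K$, and let the last lap end at time $(K+1)\Theta$. All durations are at least $\Theta-1/s$. At time $t_{i,j}$ the orbit is at $q=1+(e_ik+j-\frac12)/r$, where $\psi=x_{e_ik+j}=w_{i,j}$. This proves the claim.

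Every function of one variable in \eqref{eq:spiral} is piecewise linear with breakpoints in $[-1,3]$. The slopes of $g$ are at most $\gamma/h=1/M$, so its slope changes sum to at most $2$ in absolute value. Those of $s\psi'$ sum to at most $Csr^3\le C$. Hence a first hidden layer with norms at most $C$ produces all these functions. A second hidden layer computes the two minima through $\min\{a,b\}=\sigma(a)-\sigma(-a)-\sigma(a-b)$ and passes on the remaining term. So \eqref{eq:spiral} is a ReLU network with two hidden layers and norms at most $C$.

We use the claim twice, each time with $\Theta=T'/(K+1)$ and $s=r^{-3}\ge64^{-k}$. For (a), take
\[
U=1,\qquad k=\Big\lfloor\frac{\log\log T'}{10}\Big\rfloor,\qquad K+1=\Big\lfloor\frac{T'}{10\log T'}\Big\rfloor .
\]
Then $\Theta\ge10\log T'$, $1/s\le(\log T')^{0.42}$ and $2\log(1+4M^2)\le5\log T'$. So \eqref{eq:A} holds for large $T'$. The test times do not depend on the word, so letting the field vary with the word shatters $kK\ge cT\log\log T/\log T$ tests. For (b), take
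\begin{equation}\label{eq:frozenparams}
k=\Big\lfloor\frac{\log T'}{10}\Big\rfloor,\qquad K=\Big\lfloor\sqrt{\frac{T'}{\log T'}}\Big\rfloor,\qquad U=2^{kK}.
\end{equation}
Then $\Theta\sim\sqrt{T'\log T'}$, $1/s\le T'^{\,0.42}$ and $2\log(1+4M^2)\le0.3\sqrt{T'\log T'}$ for large $T'$. Again \eqref{eq:A} holds, and a single field shatters $kK\ge c\sqrt{T\log T}$ tests.

\medskip\noindent\textbf{The time-dependent construction.}
It remains to obtain the second term of $\kappa_2$ when $\nu>0$. Let $K=\lceil4\sqrt{\log(e/\nu)}\,\rceil$ and $s=K^{-2}$. If $T'<30K^2$, the second term is at most $C\sqrt T$ and is dominated by the first. So assume $T'\ge30K^2$.

In \eqref{eq:track}, place gates with profiles $g_j$ at $q_j=j/K$ for $0\le j\le K$, and put one bump between consecutive gates:
\[
\psi(q)=\sum_{j=1}^K\phi\big(2K(q-q_{j-1})-\tfrac12\big).
\]
The bumps are at distance $1/(4K)\ge s$ from the gates, and $s|\psi''|\le C$. Assign to the words $w\in\{0,1\}^K$ lanes $\lambda_w\in[1,5/4]$ with spacing $\gamma=2^{-K-2}$. Since $2\log(1+1/\gamma)\le3K$, \eqref{eq:gate} lets us prescribe any delay of at least $3K$ at each gate in each of these lanes. The linearly interpolated profiles are $1$-Lipschitz.

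Now count laps from $q=3$ on the upper branch. In lane $\lambda_w$ we require the lap to last $30K^2$. We also require that, at time $20K^2+5Kj$ of the lap, the orbit be at the top of the $j$th bump if $w_j=1$, and at its left end if $w_j=0$. Each of the resulting $K+1$ stretches contains exactly one passage through a gate on the upper branch. Without gates, the first stretch takes at most $20K^2$, each middle one at most $2K$, and the last at most $3K^2$. The allotted times are $20K^2+5K$, $5K$ and $5K^2$. All the required delays are therefore at least $3K$, and lane $\lambda_w$ shows the word $w$.

To change lanes, add to $\dot p$ the terms
\[
-\mathbf 1_{[2,3]}(q)\,\sin(2\pi q)\,\min\{(p-1)_+,1\}+b(t).
\]
The field remains $C$-Lipschitz in the state. In each lap, take $b(t)=\alpha\,(1-|t-t_*|)_+$, where $t_*$ is the time at which the upper branch reaches $q=5/2$. Put $y=p-1$ and $A(q)=\sin^2(\pi q)/(\pi s)$. As long as $2\le q\le3$ and $0\le y\le1$, we have $\dot q=s$ and
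\[
\frac{d}{dt}\big(e^{A(q)}y\big)=e^{A(q)}b(t),\qquad A(2)=A(3)=0 .
\]
On the support of $b$ we have $|q-5/2|\le s\le1/4$, so $A\ge K^2/(2\pi)\ge\log(1/\nu)$. A suitable $|\alpha|\le\nu$ therefore takes any lane at $q=2$ to any lane at $q=3$. During the change, $e^Ay$ moves monotonically between two values in $[0,1/4]$. Since $A\ge0$, $y$ stays in $[0,1/4]$, so the displayed equation remains valid and the timing is unaffected.

The bias $b$ is $\nu$-Lipschitz, and we can show an arbitrary word in each lap. This shatters
\[
K\Big\lfloor\frac{T'}{30K^2}\Big\rfloor\ge\frac{cT}{\sqrt{\log(e/\nu)}}
\]
tests. To obtain a network, cut off the time-independent part of the field outside a neighbourhood of $\mathcal D$ and interpolate it linearly on a fine regular triangulation. The Lipschitz constant stays at most $C$. By Lemma \ref{lem:gronwall}, a fine enough mesh moves the solutions by less than $1/4$ on $[0,T']$, which preserves all test values. Lemma \ref{lem:relu}(b) applies to the interpolant.

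The better of the two planar constructions shatters at least $c\kappa_2$ tests. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The loss is $1$-Lipschitz, so a cover of $\Z$ gives a cover of the functions $(t,y)\mapsto\ell(y,z(t))$ with the same radius. By Lemmas \ref{lem:basic}--\ref{lem:frozen}, the log covering numbers in $L_2(Q)$ are at most $C\kappa_d/\eps$ for $\Z_d(T,\nu)$ and at most $C\kappa_d^\circ/\eps$ for $\Z(v,T)$. Lemma \ref{lem:dudley} and the trivial bound $\mathcal G_n\le1$ give the upper bounds.

For the lower bounds we use Assouad's method \cite{Tsybakov}. Let $\Z$ shatter $m$ tests $(t_i,\varphi_i)$ with Lipschitz constant at most $C_1$, where $C_1\ge1$. Let the labels encode pairs $(i,y)$ with $y\in\{0,1\}$, and set $\ell((i,y),x)=|\varphi_i(x)-y|/C_1$. Put $\gamma=\frac18\min\{1,\sqrt{m/n}\}$. For $w\in\{0,1\}^m$, let $P_w$ choose $i$ uniformly, set $t=t_i$, and let $y=w_i$ with probability $\frac12+\gamma$. By shattering, the excess risk of any curve $\hat z$ under $P_w$ is
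\[
\frac{2\gamma}{C_1m}\sum_{i=1}^m|\varphi_i(\hat z(t_i))-w_i| .
\]
If $w$ and $w'$ differ in one bit, the Kullback--Leibler divergence between their $n$-sample laws is at most $16\gamma^2n/m\le1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. For uniformly random $w$, each summand therefore has expectation at least $1/4$, whatever the estimator. Hence $\mathcal E_n(\Z)\ge\gamma/(2C_1)$, and Lemma \ref{lem:shatter} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:flow}}\label{app:cor}

The disc is invariant, so the upper bound is Lemma \ref{lem:frozen} after rescaling space and time.

For the lower bound, let $j$ be a large integer. Let $v^{(j)}=(v_1,v_2)$ be the field \eqref{eq:spiral} with the parameters \eqref{eq:frozenparams} for $T'=e^j$, but with $s=r^{-3}j^{-2}$. Condition \eqref{eq:A} still holds. On $\mathcal D$, the component $v_1$ is $C$-Lipschitz and bounded by $1$. The component $v_2$ has supremum and Lipschitz constant at most $Csr^2\le Cj^{-2}$. Compress the $q$-axis by the factor $j^{-2}$. The field becomes
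\[
\big(j^{-2}v_1(j^2q,p),\ v_2(j^2q,p)\big)
\]
on a rectangle of width $8j^{-2}$ and height $6$, where it is $C$-Lipschitz and bounded by $Cj^{-2}$.

Place these rectangles side by side in order, leaving a gap $j^{-2}$ after the $j$th. Their union is bounded. Define the field to be zero outside a large disc. The field defined so far is $C$-Lipschitz, because the $j$th rectangle is at distance at least $j^{-2}$ from all later ones. Extend each component to a Lipschitz function on the plane.

The $j$th rectangle contains $2^{kK}$ orbit segments on $[0,e^j]$, with $kK\ge c\sqrt{je^j}$. Any two of them differ by at least $3/4$ in the coordinate $p$ at some test time. For a given large $T$, take $j=\lfloor\log T\rfloor$. \qed

\end{document}
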